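# Exact noise threshold for the extraction of common signal subspaces with proportional windows

Claude

*Autonomous unpublished manuscript*

The signal subspace of an $m$-dimensional series of length $N$ is usually estimated from the Singular Value Decomposition of a block-Hankel matrix. Nekrutkin and Vasilinetc (2017) bounded the error for three families of signals, with $m$ and the noise level fixed.

Here the signal, $m$ and the noise level may all depend on $N$. The rank is fixed and the window is proportional to $N$. The noise is a linear process with summable coefficients and independent innovations having bounded third moments (fourth if $m>N$). We prove that the sine of the largest principal angle tends in probability to $0$ on one side of an explicit threshold and to $1$ on the other. This holds for all signals if the noise is white in time or $m=o(\ln N)$, and otherwise for undamped signals with fixed frequencies.

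For one harmonic in standard Gaussian noise, the rate of convergence is minimax optimal, and the threshold exceeds the best possible one by a factor of at most $\lim N/L$. For proportional windows we also sharpen five of the six original bounds.

**AMS 2000 subject classifications:** Primary 62M15, 60B20; secondary 65F15.

**Keywords and phrases:** Signal subspace methods, Block-Hankel matrices, Phase transition, Multidimensional signals.

## 1. INTRODUCTION

Let $x_0,\dots,x_{N-1}\in\mathbb R^m$ be a signal with $m$ coordinates, or channels. Choose a window length $L$ and put $K=N-L+1$. With a series $y$ we associate the block-Hankel matrix
$$\mathcal H(y)=(\mathbf Y_1:\dots:\mathbf Y_m),\qquad \mathbf Y_i=\big(y^{(i)}_{n+t}\big)_{0\le n<L,\ 0\le t<K}.$$
Suppose that $\mathbf H=\mathcal H(x)$ has rank $d$. Its column space $\mathbb U_0^\perp$ is the *signal subspace*, and $\mu_{\min}$ denotes the smallest positive eigenvalue of $\mathbf H\mathbf H^{\mathrm T}$.

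One observes $x+\delta e$, where $e$ is noise, and forms $\mathbf H(\delta)=\mathbf H+\delta\mathbf E$ with $\mathbf E=\mathcal H(e)$. The span of $d$ leading left singular vectors of $\mathbf H(\delta)$ estimates $\mathbb U_0^\perp$. The error is the distance between the two orthogonal projectors,
$$\Delta_N=\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|.$$

Nekrutkin and Vasilinetc [1], using the method of [2], bounded $\Delta_N$ for fixed $m$ and $\delta$. For proportional windows and linear stationary noise, their almost sure bound is $O(\sqrt{\ln N}\,N^{-p-1/2})$ for polynomials of degree $p$, and the same with $p=0$ for sums of harmonics. Sums of exponentials with bases $a_1>\dots>a_d>1$ are covered only if $a_1<a_d^2$. The later papers [3, 4] concern one channel and harmonic noise.

Recent analyses of subspace methods, such as [5, 6], rest on comparing $|\delta|\|\mathbf E\|$ with $\sqrt{\mu_{\min}}$, which gives sufficient conditions. Many channels are treated in [7], with Page matrices in place of Hankel ones. For noise matrices with independent entries, optimal rates are known [8] and the limiting angle changes continuously at a threshold [9]. Gaussian block-Hankel matrices with many thin blocks behave in the same way [10, 11]. For proportional windows, the closest results are the exact asymptotics of the norm of a single Toeplitz or Hankel matrix generated by independent variables, due to Sen and Virág [12] and Onatski [13].

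In this paper $d$ is fixed, $L/N\to\alpha\in(0,1)$, and $m$, $\delta$ and the signal depend on $N$ in any way. To describe the result, let the $e_n^{(i)}$ be independent and standardized, with bounded third moments (fourth if $m>N$). We find an explicit sequence $\tau_N$ such that
$$\liminf\frac{\mu_{\min}}{\delta^2\tau_N}>1\ \Longrightarrow\ \Delta_N=O_P\Big(|\delta|\sqrt{\frac N{\mu_{\min}}}+\frac{\delta^2N\sqrt m}{\mu_{\min}}\Big)=o_P(1),$$
$$\limsup\frac{\mu_{\min}}{\delta^2\tau_N}<1\ \Longrightarrow\ \Delta_N\to1\ \text{ in probability}.$$
Thus the error jumps from $0$ to $1$. One has $\tau_N\sim\varkappa_1N\ln N$ for $m\ll\ln N$ and $\tau_N\sim\varkappa_2N\sqrt{2m\ln N}$ for $m\gg\ln N$, where $\varkappa_1,\varkappa_2$ depend only on $\alpha$. In the second case extraction succeeds even for some signals with $\mu_{\min}\ll\delta^2\|\mathbf E\|^2$. The main result, Theorem 3.1, also covers correlated noise. We do not treat the critical case or windows with $L/N\to0$ or $1$.

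Section 2 determines the largest eigenvalue of $\mathbf E\mathbf E^{\mathrm T}$ for arbitrary $m$. The passage to Fourier coordinates, and the idea that this eigenvalue comes from a few adjacent frequencies, are taken from [12]. In place of the sparsification used there, we average over short arcs of frequencies, as in the IMS localization formula [14, Ch. 3]. Non-Gaussian noise is handled by Lindeberg's method, as in [12, 15]. Section 3 contains the main theorem, lower bounds for arbitrary estimators, and sharper bounds in the setting of [1].

## 2. MAXIMAL EIGENVALUES OF NOISE MATRICES

Throughout, $d$ is fixed, $L/N\to\alpha\in(0,1)$ and $\ell=\ln N$. The symbol $\|\cdot\|$ stands for the Euclidean, $L^2$ or operator norm, $\|\cdot\|_{\mathrm F}$ for the Hilbert–Schmidt norm, and $\circ$ for the entrywise product. Constants $C$ do not depend on $N$ or $m$.

### 2.1 Auxiliary statements

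Let $\mathbf H=\mathbf U\Sigma\mathbf V^{\mathrm T}$ be the singular value decomposition with $\Sigma$ of size $d\times d$, and let $(\mathbf U:\mathbf U_\perp)$ be orthogonal. Write $\mathbf S_{11},\mathbf S_{21},\mathbf S_{22}$ for the blocks of $\mathbf S=\mathbf H(\delta)\mathbf H(\delta)^{\mathrm T}$ in this basis. The first lemma is a bound of Davis–Kahan type (compare [16, 8]).

**Lemma 2.1.** *If $\mathbf S_{22}\preceq c\mathbf I$ and $\mathbf S_{11}\succeq c\mathbf I+c_0\Sigma^2$ with $c_0>0$, then*
$$\Delta_N\le\frac{\sqrt d}{c_0}\Big(\frac{|\delta|\,\|\mathbf E\mathbf V\|}{\sqrt{\mu_{\min}}}+\frac{\delta^2\|\mathbf U_\perp^{\mathrm T}\mathbf E\mathbf E^{\mathrm T}\mathbf U\|}{\mu_{\min}}\Big).$$

*Proof.* By interlacing, exactly $d$ eigenvalues of $\mathbf S$ exceed $c$. Let $(y_1,y_2)$ be a unit eigenvector with eigenvalue $\lambda>c$. Then $\mathbf S_{21}y_1=(\lambda-\mathbf S_{22})y_2$, so $y_1\ne0$ and
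$$(\lambda-c)\|y_1\|^2=y_1^{\mathrm T}(\mathbf S_{11}-c)y_1+y_2^{\mathrm T}(\lambda-\mathbf S_{22})y_2\ge c_0\|\Sigma y_1\|^2.$$
Hence $\lambda-c\ge c_0\mu_{\min}$ and
$$\|y_2\|\le\frac{\|\mathbf S_{21}\Sigma^{-1}\|\,\|\Sigma y_1\|}{\lambda-c}\le\frac{\|\mathbf S_{21}\Sigma^{-1}\|}{c_0\sqrt{\mu_{\min}}}.$$
Sum the squares over the $d$ eigenvectors and use $\mathbf S_{21}=\delta\mathbf U_\perp^{\mathrm T}\mathbf E\mathbf V\Sigma+\delta^2\mathbf U_\perp^{\mathrm T}\mathbf E\mathbf E^{\mathrm T}\mathbf U$. □

Put $h(x)=-\ln(1-x)-x$ for $0\le x<1$ and $h(x)=\infty$ for $x\ge1$. For a trace class operator $A\succeq0$ and $t>0$ define
$$\psi_t(A)=\inf_{s>0}\frac{t+\operatorname{tr}h(sA)}s .$$

**Lemma 2.2.** *1. The function $\psi_t$ is positively homogeneous, monotone and subadditive, and $\psi_t\le\psi_{ct}\le c\psi_t$ for $c\ge1$. Moreover,*
$$\max\big(t\|A\|,\sqrt{2t}\|A\|_{\mathrm F}\big)\le\psi_t(A)\le t\|A\|+\sqrt{2t}\|A\|_{\mathrm F},\tag{2.1}$$
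$$|\psi_t(A)-\psi_t(A')|\le t\|A-A'\|+\sqrt{2t}\|A-A'\|_{\mathrm F}.\tag{2.2}$$

*2. Let $A\succeq0$ be a matrix, $\xi$ a standard complex Gaussian vector, and $X=\xi^*A\xi-\operatorname{tr}A$. For $t>1$,*
$$\mathbb P\big(X>\psi_t(A)\big)\le e^{-t}\le\mathbb P\big(X\ge\psi_{t-1-\ln t}(A)\big).$$

*Proof.* 1. Homogeneity, monotonicity and the dependence on $t$ follow from the definition. For subadditivity take $1/s=1/s_1+1/s_2$ and use the convexity of $A\mapsto\operatorname{tr}h(A)$. As in [17], the inequalities $x^2/2\le h(x)\le x^2/(2-2x)$ and the constraint $s\|A\|<1$ give (2.1). Then (2.2) follows from $A\preceq A'+|A-A'|$.

2. Since $\ln\mathbb Ee^{sX}=\operatorname{tr}h(sA)$, the left inequality is Chernoff's bound. For the right one let $A\neq0$. Up to a shift, $X$ is a sum of independent exponential variables. So it has a log-concave density, and $J(x)=-\ln\mathbb P(X>x)$ is convex.

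Let $J(x_0)=t$ and let $s>0$ be a subgradient of $J$ at $x_0$. With $c=x_0-t/s$ we have $\mathbb P(X>x)\le e^{-s(x-c)}$ for all $x$. For $s'=(1-1/t)s$ this gives $\ln\mathbb Ee^{s'X}\le s'c+\ln t$. Therefore $\psi_{t-1-\ln t}(A)\le c+(t-1)/s'=x_0$. □

### 2.2 Eigenvalues of random block-Hankel matrices

The noise has the form
$$e_n=\sum_{j\in\mathbb Z}B_j\epsilon_{n+j},\qquad\|B_j\|\le b_j,\qquad b=\sum_jb_j<\infty.\tag{2.3}$$
The real $m\times m$ matrices $B_j$ may depend on $N$, but the numbers $b_j$ do not. The variables $\epsilon_n^{(i)}$ are independent, with mean $0$, variance $1$ and $\mathbb E|\epsilon_n^{(i)}|^q\le C$. Here $q=3$ if $m\le N$ and $q=4$ otherwise.

We call the noise *white* if $B_j=0$ for $j\ne0$, and *standard* if also $B_0=\mathbf I$. Put
$$B(\theta)=\sum_jB_je^{\mathrm ij\theta},\qquad F(\theta)=B(\theta)^*B(\theta),$$
$$\sigma=\sqrt{\ell(m+\ell)},\qquad\rho=\begin{cases}\sigma&\text{for white noise,}\\ m+\ell&\text{otherwise.}\end{cases}$$

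Let $\mathbb T=\mathbb R/\mathbb Z$. For $g(x)=\sum_rw_re^{-2\pi\mathrm irx}$ in $L^2(\mathbb T)$ define $C_g:L^2(\mathbb T)\to L^2[0,1-\alpha]$ and $T_g$ by
$$(C_gf)(y)=\int_{\mathbb T}g(x)f(x+y)\,dx,\qquad T_g=C_gC_g^*=\sum_r|w_r|^2f_rf_r^*,\tag{2.4}$$
where $f_r(y)=e^{2\pi\mathrm iry}$ on $[0,1-\alpha]$. Let $\mathcal G$ consist of all $g$ with $\|g\|=1$ that vanish outside $[0,\alpha]$. Set
$$\Psi_\theta(g)=\psi_\ell\big(T_g\otimes F(\theta)\big),\qquad\Lambda=\sup_\theta\Big(K\operatorname{tr}F(\theta)+N\sup_{g\in\mathcal G}\Psi_\theta(g)\Big).\tag{2.5}$$
We shall show that $\Lambda$ is the upper edge of the spectrum of $\mathbf G=\mathbf E\mathbf E^{\mathrm T}$.

Since $\|C_g\|_{\mathrm F}\le\|g\|$ and $\|C_g\|\le\|g\|_{L^1}$, inequality (2.2) gives
$$|\Psi_\theta(g)-\Psi_\theta(g')|\le C\sigma\big(\|g\|+\|g'\|\big)\|g-g'\|_{L^1}.\tag{2.6}$$
The matrix $\overline{\mathbf G}=\mathbb E\mathbf G$ is Toeplitz with symbol $K\operatorname{tr}F$. Hence
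$$0\preceq\overline{\mathbf G}\preceq\Lambda\mathbf I,\qquad\|\overline{\mathbf G}\|\le b^2mK,\qquad\|\overline{\mathbf G}-\Lambda\mathbf I\|\le CN\rho.\tag{2.7}$$

Put $\theta_k=2\pi k/N$ for $k\in\mathbb Z_N$, and let $|k|$ be the cyclic distance from $0$. The map $u\mapsto\hat u$, $\hat u_k=N^{-1/2}\sum_nu_ne^{\mathrm in\theta_k}$, is an isometry from $\mathbb C^L$ into $\mathbb C^N$. If $y_n=N^{-1/2}\sum_kZ_ke^{\mathrm in\theta_k}$, then
$$\|\mathcal H(y)^{\mathrm T}u\|^2=\sum_{t=0}^{K-1}\Big\|\sum_k\hat u_kZ_ke^{\mathrm it\theta_k}\Big\|^2=N\hat u^*(\Pi\circ\Gamma)\hat u.\tag{2.8}$$
Here $\Gamma=(Z_k^*Z_{k'})$, $\Pi=(\chi_{k'-k})$ and $\chi_k=N^{-1}\sum_{t<K}e^{\mathrm it\theta_k}$. The matrix $\Pi$ is an orthogonal projector, and $|\chi_k|\le1/(2|k|)$. Extending the sum in (2.8) to all $t<N$, we get
$$\|\mathcal H(y)\|\le\max_k\Big\|\sum_ny_ne^{-\mathrm in\theta_k}\Big\|\le\sum_n\|y_n\|.\tag{2.9}$$

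Finally, write $\mathbf E=\sum_\gamma\epsilon_\gamma\mathbf A_\gamma$, where $\gamma=(n,i)$ and $\epsilon_\gamma=\epsilon_n^{(i)}$. By (2.9),
$$\|\mathbf A_\gamma\|\le\nu_\gamma:=\sum_{t=0}^{N-1}b_{n-t}\le b,\qquad\sum_\gamma\nu_\gamma=bmN.\tag{2.10}$$

**Lemma 2.3.** *For nonrandom real unit vectors $u$ and $v$,*
$$\mathbb E\|\mathbf Ev\|^2\le b^2L,\qquad\mathbb E\|(\mathbf G-\overline{\mathbf G})u\|\le CN\sqrt m.$$

*Proof.* Each coordinate of $\mathbf Ev$ has variance at most $b^2$. This proves the first bound, which can be written as $\sum_\gamma\|\mathbf A_\gamma v\|^2\le b^2L$.

Expand $(\mathbf G-\overline{\mathbf G})u$ in the products $\epsilon_\gamma\epsilon_{\gamma'}$. The part with $\gamma\ne\gamma'$ has mean square norm at most
$$2\sum_{\gamma,\gamma'}\|\mathbf A_\gamma\mathbf A_{\gamma'}^{\mathrm T}u\|^2\le2b^2L\,u^{\mathrm T}\overline{\mathbf G}u\le CmN^2.$$
By symmetrization, the remaining part has mean norm at most
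$$2\,\mathbb E\Big(\sum_\gamma\epsilon_\gamma^4\nu_\gamma^4\Big)^{1/2}\le2\Big(\sum_\gamma\nu_\gamma^q\,\mathbb E|\epsilon_\gamma|^q\Big)^{2/q}\le C(mN)^{2/q}\le CN\sqrt m.\qquad□$$

For an integer $R\ge1$ let $D_R(x)=\sum_{r=1}^Re^{2\pi\mathrm irx}$.

**Lemma 2.4.** *1. Let $\pi_0$ be a probability measure on $[0,\alpha+R^{-1/2}]$, and let a countable family $(g_c)$ in $L^2(\mathbb T)$ satisfy*
$$\sum_c|g_c(x)|^2=\int|D_R(y-x)|^2\,\pi_0(dy).\tag{2.11}$$
*Then $\sum_c\|g_c\|^2=R$, and for any frequencies $\vartheta_c$,*
$$\frac1R\sum_c\Psi_{\vartheta_c}(g_c)\le\frac1R\sum_c\Psi_{\vartheta_c}\big(g_c1_{[0,\alpha]}\big)+C\sigma R^{-1/4}.$$

*2. For each $\eta>0$ there is a finite set $\mathcal G_\eta\subset\mathcal G$ of smooth functions with compact support in $(0,\alpha)$ such that $\sup_{\mathcal G}\Psi_\theta\le\max_{\mathcal G_\eta}\Psi_\theta+\eta\sigma$ for all $N$ and $\theta$.*

*Proof.* 1. Integration of (2.11) gives the first claim. Split $\mathbb T\setminus[0,\alpha]$ into the points within $2R^{-1/2}$ of $[0,\alpha]$ and the rest. The first set has measure at most $4R^{-1/2}$. For the second, note that the Fejér kernel $|D_R|^2/R$ has mass at most $CR^{-1/2}$ outside $[-R^{-1/2},R^{-1/2}]$. The Cauchy–Schwarz inequality on each set gives
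$$\frac1R\sum_c\big\|g_c-g_c1_{[0,\alpha]}\big\|_{L^1}^2\le CR^{-1/2}.$$
Now apply (2.6) and the Cauchy–Schwarz inequality in $c$.

2. Let $g\in\mathcal G$ have coefficients $w_r$. For $c\in\mathbb Z$ put
$$g_c(x)=\sum_{r=1}^Rw_{c+r}e^{-2\pi\mathrm irx}=\int g(y)D_R(y-x)e^{2\pi\mathrm icy}\,dy.$$
Parseval's identity gives (2.11) with $\pi_0(dy)=|g(y)|^2dy$. By (2.4), $RT_g$ is a trace norm convergent sum of operators unitarily equivalent to the $T_{g_c}$. So $\Psi_\theta(g)\le R^{-1}\sum_c\Psi_\theta(g_c)$ by Lemma 2.2.

The first assertion now bounds $\Psi_\theta(g)$ by $C\sigma R^{-1/4}$ plus the supremum of $\Psi_\theta$ over the unit sphere of $\operatorname{span}\{e^{-2\pi\mathrm irx}1_{[0,\alpha]}:1\le r\le R\}$. This sphere is a compact subset of $\mathcal G$, independent of $N$ and $\theta$. Take $R$ large, approximate the sphere by finitely many functions of the required kind, and use (2.6). □

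In the next lemma the innovations are Gaussian, and $\Gamma$ is built from
$$Z_k=B(\theta_k)\xi_k,\qquad\xi_k=N^{-1/2}\sum_{n=0}^{N-1}\epsilon_ne^{-\mathrm in\theta_k}.\tag{2.12}$$
The vectors $\xi_k$ with $0\le k\le N/2$ are independent, and $\xi_{-k}=\bar\xi_k$. For $k\ne0,N/2$ they are standard complex Gaussian. We have $\mathbb E\Gamma=\operatorname{diag}(\operatorname{tr}F(\theta_k))$, and the $\chi^2$ tail bound gives $\mathbb E\max_k\|\xi_k\|^2\le C(m+\ell)$.

**Lemma 2.5.** *Let $\mathbf D$ be a nonrandom $N\times N$ matrix with $\|\mathbf D\|\le1$ whose rows have norm at most $\eta$. Then*
$$\mathbb E\|\mathbf D\circ(\Gamma-\mathbb E\Gamma)\|\le C\sqrt{(m+\ell)(1+\eta^2\ell)}.$$

*Proof.* Let $\epsilon'$ be an independent copy of $\epsilon$, producing vectors $Z'_k$. Jensen's inequality and the rotation $(\epsilon,\epsilon')\mapsto(\epsilon+\epsilon',\epsilon-\epsilon')/\sqrt2$ bound the left side by $2\,\mathbb E\|\mathbf X\|$, where $\mathbf X=(D_{kk'}Z_k^*Z'_{k'})$.

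Condition on $\epsilon'$ and put $z=\max_k\|Z_k'\|^2$. The rows $X_k^*$ of $\mathbf X$ are centered Gaussian vectors with $\mathbb E\|X_k\|^2\le\varsigma:=b^2\eta^2z$. For every $y\in\mathbb C^N$,
$$\sum_k\mathbb E|X_k^*y|^2\le b^2\sum_k\Big\|\sum_{k'}D_{kk'}y_{k'}Z'_{k'}\Big\|^2\le b^2z\|y\|^2.$$
Any centered Gaussian vector $W$ satisfies $\mathbb E\|W\|^{2p}\le(2p-1)!!\,(\mathbb E\|W\|^2)^p$. With Hölder's inequality this gives
$$\mathbb E(X_kX_k^*)^p\preceq p!\,(2\varsigma)^{p-1}\,\mathbb EX_kX_k^*.$$
Thus $\ln\mathbb Ee^{sX_kX_k^*}\preceq2s\,\mathbb EX_kX_k^*$ for $s=1/(4\varsigma)$.

For independent Hermitian matrices $Y_k$ one has $\mathbb E\operatorname{tr}\exp\sum Y_k\le\operatorname{tr}\exp\sum\ln\mathbb Ee^{Y_k}$ [18, Lemma 3.4]. The rows are independent within each of the groups $0\le k\le N/2$ and $N/2<k<N$. For each group we therefore get $\mathbb E\|\sum X_kX_k^*\|\le2b^2z+4\varsigma\ell$. Add the two bounds and average over $\epsilon'$. □

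**Proposition 2.1.** *Let the noise satisfy (2.3), with arbitrary $m=m_N$. For any nonrandom $L\times(L-d)$ matrices $\mathbf U_\perp$ with orthonormal columns, where $d\ge0$ is fixed,*
$$\lambda_{\max}(\mathbf U_\perp^{\mathrm T}\mathbf G\mathbf U_\perp)=\Lambda+o_P(N\rho),\qquad\|\mathbf G-\Lambda\mathbf I\|=O_P(N\rho).$$

*Proof.* In Steps 1–3 the innovations are Gaussian and are extended $N$-periodically from $\epsilon_0,\dots,\epsilon_{N-1}$. Then (2.8) holds for $y=e$ with the vectors (2.12). Put $\mathbf M=\Pi\circ\Gamma$ and $\mathbf M_0=\mathbf M-\mathbb E\mathbf M$. Lemma 2.5 with $\eta=1$ gives
$$\mathbb E\|\mathbf M_0\|\le C\sigma,\qquad\mathbb E\|\mathbf M-(\Lambda/N)\mathbf I\|\le C\rho.\tag{2.13}$$
This proves the second relation in the periodic case.

*Step 1: one arc.* Fix $R$ and consider the arcs $I_c=\{c+1,\dots,c+R\}\subset\mathbb Z_N$. An arc is *regular* if it lies in $(0,N/2)$ or in $(N/2,N)$. For a unit vector $w\in\mathbb C^R$, let $w^c\in\mathbb C^N$ be its copy supported on $I_c$, and let $g_w(x)=\sum_{r=1}^Rw_re^{-2\pi\mathrm irx}$.

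We have $(w^c)^*\mathbf Mw^c=\xi^*A\xi$, where $\xi=(\xi_k)_{k\in I_c}$ and $A\succeq0$ has blocks
$$\bar w_rw_{r'}\,\chi_{r'-r}\,B(\theta_{c+r})^*B(\theta_{c+r'}).$$
For a regular arc, $\xi$ is standard complex Gaussian.

The functions $B(\cdot)$ are equicontinuous and $\chi_{r'-r}\to f_r^*f_{r'}$. So if $|\theta_c-\theta|\le1/\ell$, then $A$ differs from $(\bar w_rw_{r'}f_r^*f_{r'})\otimes F(\theta)$ by $o(1)$ in operator norm and by $o(\sqrt m)$ in Hilbert–Schmidt norm. The first factor is the nonzero block of $C_{g_w}^*C_{g_w}$ in the Fourier basis. Lemma 2.2 therefore gives, for $t\sim\ell$,
$$\psi_t(A)=\Psi_\theta(g_w)+o(\sigma),\qquad(w^c)^*(\mathbb E\mathbf M)w^c=\frac KN\operatorname{tr}F(\theta)+o(\rho),\tag{2.14}$$
uniformly in $w$ and in such $c,\theta$. For white noise the second relation has no error term.

*Step 2: upper bound.* Fix a finite $R^{-1}$-net of the unit sphere of $\mathbb C^R$. With probability tending to one,
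$$(w^c)^*\mathbf M_0w^c\le\Psi_{\theta_c}(g_w)+o(\sigma)\tag{2.15}$$
for all $c$ and all $w$ in the net. For regular arcs this follows from Lemma 2.2 with $t=\ell+\sqrt\ell$, (2.14) and the union bound. There are only $O(R)$ other arcs. For them Chebyshev's inequality suffices, because the entries of $\Gamma$ have variance $O(m)=o(\sigma^2)$. By (2.6), inequality (2.15) extends to all unit $w$ with the extra term $C(\|\mathbf M_0\|+\sigma)/R$.

Let $u\in\mathbb C^L$ be a unit vector and $v_c=\hat u1_{I_c}$. For $N>2R$,
$$\frac1R\sum_cv_c^*\mathbf Mv_c=\hat u^*(\Pi_R\circ\Gamma)\hat u,\qquad\Pi_R=\Big(\chi_{k'-k}\big(1-|k'-k|/R\big)_+\Big).$$
The same averaging applied to $\Pi$ shows that $0\preceq\Pi_R\preceq\mathbf I$. So $\mathbf D=\Pi-\Pi_R$ has norm at most $1$. Its diagonal is zero, and its rows have norm at most $R^{-1/2}$ by the bound on $\chi_k$. Lemma 2.5 gives
$$\mathbb E\|\mathbf D\circ\Gamma\|\le C\sigma(R^{-1/2}+\ell^{-1/2}).$$

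The functions
$$g_c(x)=\sum_{r=1}^R\hat u_{c+r}e^{-2\pi\mathrm irx}=N^{-1/2}\sum_nu_ne^{\mathrm in\theta_c}D_R(n/N-x)$$
satisfy (2.11) with masses $|u_n|^2$ at the points $n/N$, and $\|g_c\|=\|v_c\|$. By the definition of $\Lambda$,
$$\frac KN\operatorname{tr}F(\theta_c)\|g_c\|^2+\Psi_{\theta_c}(g_c1_{[0,\alpha]})\le\frac\Lambda N\|g_c\|^2.$$
Combine this with (2.14), (2.15) and Lemma 2.4. With probability tending to one, simultaneously for all unit $u$,
$$\hat u^*\mathbf M\hat u\le\frac\Lambda N+C\sigma R^{-1/4}+\frac{C\|\mathbf M_0\|}R+\|\mathbf D\circ\Gamma\|+o(\rho).$$
Apply Markov's inequality, let $N\to\infty$, and then let $R\to\infty$. We obtain $\lambda_{\max}(\mathbf G)\le\Lambda+o_P(N\rho)$.

*Step 3: lower bound.* Fix a small $\eta>0$. By Lemma 2.4 choose $\theta=\theta(N)$ and $g\in\mathcal G_\eta$ with
$$\frac KN\operatorname{tr}F(\theta)+\Psi_\theta(g)\ge\frac\Lambda N-2\eta\sigma.$$
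Since $\mathcal G_\eta$ is finite, we may assume that $g$ does not depend on $N$. Multiplying $g$ by a character of $\mathbb T$ does not change $\Psi_\theta(g)$. So we may also assume that $\|g-g_w\|<\eta$ for some $R$ and some unit $w\in\mathbb C^R$.

Put $u^c_n=N^{-1/2}g(n/N)e^{-\mathrm in\theta_c}$. For large $N$ this vector vanishes for $L\le n<N$, and convergence of Riemann sums gives $\|\hat u^c-w^c\|\le\eta$ for all $c$.

For large $N$ there are at least $2N/\ell^2$ disjoint regular arcs in one half of the circle with $|\theta_c-\theta|\le1/\ell$. Let $\mathcal V$ be the image under $u\mapsto\hat u$ of the $d$-dimensional kernel of $\mathbf U_\perp^{\mathrm T}$. The vectors $w^c$ are orthonormal, so at most $d/\eta^2$ of them have a projection on $\mathcal V$ longer than $\eta$. Discard those arcs. For each remaining arc, remove from $\hat u^c$ its projection on $\mathcal V$ and normalize. This gives a unit vector $y^c$ in the complex column space of $\mathbf U_\perp$ with $\|\hat y^c-w^c\|\le4\eta$.

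The variables $(w^c)^*\mathbf M_0w^c$ are independent. Apply Lemma 2.2 with $t=\ell-3\ln\ell$, together with (2.14). Each of these variables is at least $\Psi_\theta(g_w)-o(\sigma)$ with probability at least $\ell^3/N$. Hence, with probability tending to one, this happens for some remaining arc. For that arc,
$$(\hat y^c)^*\mathbf M\hat y^c\ge\frac\Lambda N-C\eta\sigma-8\eta\|\mathbf M-(\Lambda/N)\mathbf I\|-o(\rho).$$
Since $\eta$ is arbitrary, (2.13) gives the lower bound.

*Step 4: removal of periodicity.* Let $\widetilde{\mathbf E}$ be the periodic version of the Gaussian matrix $\mathbf E$. For white noise the two coincide. In general, periodization changes $\epsilon_{n+j}$ for at most $|j|$ indices $n\in[0,N)$. By (2.9) and dominated convergence,
$$\mathbb E\|\mathbf E-\widetilde{\mathbf E}\|\le C\sum_jb_j\min\big(|j|\sqrt m,\sqrt{N(m+\ell)}\big)=o\big(\sqrt{N(m+\ell)}\big).$$
Also $\mathbb E\|\widetilde{\mathbf E}\|^2\le CN(m+\ell)$. Thus $\mathbf G$ changes by $o_P(N\rho)$.

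*Step 5: general innovations.* Put $\beta=\ell^2/(N\rho)$. For either sign, the function
$$\Phi(\mathbf G)=\ell^{-2}\ln\operatorname{tr}\exp\big(\pm\beta\,\mathbf U_\perp^{\mathrm T}(\mathbf G-\Lambda\mathbf I)\mathbf U_\perp\big)$$
is within $1/\ell$ of $\lambda_{\max}(\pm\mathbf U_\perp^{\mathrm T}(\mathbf G-\Lambda\mathbf I)\mathbf U_\perp)/(N\rho)$. Let $\phi(\mathbf G)=\varphi(\Phi(\mathbf G))$, where $\varphi$ and its first three derivatives are bounded. Duhamel's formula and Hölder's inequality for Schatten norms bound the $k$th derivative of $\operatorname{tr}e^Y$ in directions $X_1,\dots,X_k$ by $\operatorname{tr}e^Y\prod\|X_j\|$. Hence the $k$th derivative of $\phi$ has norm at most $C\beta^k$ for $k\le3$.

Replace the $\epsilon_\gamma$ by Gaussian variables one at a time. At the step $\gamma=(n,i)$ write $\mathbf E=\mathbf E_0+x\mathbf A_\gamma$, with $x$ independent of $\mathbf E_0$. Then
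$$\mathbf G=\mathbf G_0+x\mathbf G_1+x^2\mathbf G_2,\qquad\|\mathbf G_1\|\le2\|\mathbf E_0\mathbf A_\gamma^{\mathrm T}\|,\qquad\|\mathbf G_2\|\le\nu_\gamma^2.$$

The product $\mathbf E_0\mathbf A_\gamma^{\mathrm T}$ is a sum, over $j\in\mathbb Z$ and $0\le t<N$, of terms $\mathcal H(y)\mathbf Q_t^{\mathrm T}$. Here $\mathbf Q_t$ is the indicator matrix of the $t$th antidiagonal, and the scalar $y_s$ is the $i$th coordinate of $B_{n-t}^{\mathrm T}B_j\epsilon_{s+j}$, computed from the innovations of $\mathbf E_0$. The $y_s$ are independent and centered. Their $L^3$ norms are at most $Cb_jb_{n-t}$ by the Marcinkiewicz–Zygmund inequality. By (2.9), symmetrization and the maximal inequality for $N$ Rademacher sums,
$$\mathbb E\|\mathcal H(y)\|^3\le C\ell^{3/2}\,\mathbb E\Big(\sum_sy_s^2\Big)^{3/2}\le C(b_jb_{n-t})^3(N\ell)^{3/2}.$$
Summing the $L^3$ norms gives $\mathbb E\|\mathbf G_1\|^3\le C\nu_\gamma^3(N\ell)^{3/2}$.

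Expand $\phi(\mathbf G)$ first in $x^2\mathbf G_2$ and then in $x\mathbf G_1$, using $\min(z,z^2)\le z^{q/2}$ for the first remainder. The result is a quadratic polynomial in $x$, with coefficients independent of $x$, plus an error of at most
$$C\Big(|x|^3\beta^3\|\mathbf G_1\|^3+|x|^3\beta^2\|\mathbf G_1\|\|\mathbf G_2\|+|x|^q(\beta\|\mathbf G_2\|)^{q/2}\Big).$$
The replacement does not change the mean of the polynomial. By (2.10) and $\beta\le\ell^2/(N\sqrt m)$, the total change of $\mathbb E\phi$ is at most
$$CmN\big(\beta^3(N\ell)^{3/2}+\beta^2(N\ell)^{1/2}+\beta^{q/2}\big)=O(\ell^8N^{-1/4}).$$
Infinitely many replacements are allowed because the series for $\mathbf E$ converges in $L^2$.

Take smooth step functions for $\varphi$. The plus sign transfers the first relation from the Gaussian case. Both signs with $d=0$ transfer the second. □

## 3. ON THE THRESHOLD FOR EXTRACTION OF THE SIGNAL SUBSPACE

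Let $\mathbf H$ be the matrix of a nonrandom signal of rank $d\ge1$. The signal, $m$ and $\delta\ne0$ may depend on $N$. The signal subspaces of the individual channels need not coincide. Define
$$\mu_*=\lambda_{\min}\big(\delta^{-2}\Sigma^2+\mathbf U^{\mathrm T}\overline{\mathbf G}\mathbf U\big),\qquad\zeta=\|\mathbf U_\perp^{\mathrm T}\overline{\mathbf G}\mathbf U\|.$$

The condition $\zeta=o(N\rho)$ holds in each of three cases.

1) The noise is white. Then $\zeta=0$.

2) $m=o(\ln N)$. Then $\zeta\le b^2mK=o(N\rho)$.

3) The signal is undamped with fixed frequencies. That is, $\mathbb U_0^\perp$ is spanned over $\mathbb C$ by the vectors $u=L^{-1/2}\big((n/L)^le^{\mathrm in\omega_j}\big)_{n<L}$, $0\le l\le p_j$, with fixed $p_j$ and fixed distinct $\omega_j\in(-\pi,\pi]$.

To check the third case, note that the Gram matrix of these vectors has an invertible limit. A shift by a fixed $k$ maps $u$ to $e^{\mathrm ik\omega_j}u+o(1)$. The Fourier coefficients of $m^{-1}\operatorname{tr}F$ are dominated by a fixed summable sequence. Hence $\|\overline{\mathbf G}u-K\operatorname{tr}F(\omega_j)u\|=o(mN)$, and so $\zeta=o(mN)$. This suffices for noise that is not white.

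**Theorem 3.1.** *Let $d$ be fixed, $L/N\to\alpha\in(0,1)$, and let the noise satisfy (2.3) with the moment conditions stated there. Assume that $\zeta=o(N\rho)$, and let $\Lambda$ be given by (2.5).*

*1. If $\liminf(\mu_*-\Lambda)/(N\rho)>0$, then*
$$\Delta_N=O_P\Big(|\delta|\sqrt{\frac N{\mu_{\min}}}+\delta^2\,\frac{N\sqrt m+\zeta}{\mu_{\min}}\Big),\tag{3.1}$$
*and the expression in parentheses tends to zero.*

*2. If $\limsup(\mu_*-\Lambda)/(N\rho)<0$, then $\Delta_N\to1$ in probability.*

*Proof.* Dividing $\mathbf H$ by $\delta$, we may take $\delta=1$. Write $\mathbf P=\mathbf P_0^\perp$ and consider the block-diagonal matrix
$$\mathbf S_0=\mathbf H\mathbf H^{\mathrm T}+\mathbf P\overline{\mathbf G}\mathbf P+(\mathbf I-\mathbf P)\mathbf G(\mathbf I-\mathbf P).$$
Then $\mathbf S-\mathbf S_0=\mathbf E\mathbf H^{\mathrm T}+\mathbf H\mathbf E^{\mathrm T}+\mathbf W$ with $\|\mathbf W\|\le3\|(\mathbf G-\overline{\mathbf G})\mathbf U\|+2\zeta$. So for all $y$,
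$$|y^{\mathrm T}(\mathbf S-\mathbf S_0)y|\le\varepsilon\big(\|\mathbf H^{\mathrm T}y\|^2+N\rho\|y\|^2\big),\qquad\varepsilon=\frac{\|\mathbf E\mathbf V\|}{\sqrt{N\rho}}+\frac{\|\mathbf W\|}{N\rho}.\tag{3.2}$$
Since $\rho\ge\sqrt{m\ell}$, Lemma 2.3 gives $\varepsilon=o_P(1)$.

1. Let $\mu_*\ge\Lambda+2\eta N\rho$ with a fixed $\eta>0$, and put $c=\Lambda+\eta N\rho$. The matrix $\mathbf D=\Sigma^2+\mathbf U^{\mathrm T}\overline{\mathbf G}\mathbf U-c\mathbf I$ satisfies $\mathbf D\succeq\eta N\rho\mathbf I$. By (2.7) it also satisfies $\mathbf D\succeq\Sigma^2-CN\rho\mathbf I$. Hence $\mathbf D\succeq2c_0(\Sigma^2+N\rho\mathbf I)$ for a fixed $c_0>0$.

By (3.2) and Proposition 2.1, both hypotheses of Lemma 2.1 hold with probability tending to one. Lemma 2.3 then gives (3.1). Finally, (2.7) implies $\mu_{\min}\ge\mu_*-\Lambda\ge2\eta N\rho$, so the bound tends to zero.

2. Let $\mu_*\le\Lambda-2\eta N\rho$. Put
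$$\kappa=1+\frac{\|\mathbf S_0-\mathbf H\mathbf H^{\mathrm T}-\Lambda\mathbf I\|}{N\rho},\qquad\mathbf J=\kappa\mathbf I+\frac{\mathbf S-\Lambda\mathbf I}{N\rho},$$
and define $\mathbf J_0$ from $\mathbf S_0$ in the same way. By (2.7) and Proposition 2.1, $\kappa=O_P(1)$. Since $\mathbf J_0\succeq\mathbf I+\mathbf H\mathbf H^{\mathrm T}/(N\rho)$, inequality (3.2) gives $(1-\varepsilon)\mathbf J_0\preceq\mathbf J\preceq(1+\varepsilon)\mathbf J_0$. When $\varepsilon\le1/2$, it follows that $\|\mathbf J^{-1}-\mathbf J_0^{-1}\|\le2\varepsilon$.

The matrix $\mathbf J_0^{-1}$ has a unit eigenvector $u\in\mathbb U_0^\perp$ with eigenvalue $t_u\ge1/(\kappa-2\eta)$. By Proposition 2.1, with probability tending to one it also has a unit eigenvector $v$ orthogonal to $\mathbb U_0^\perp$ with eigenvalue $t_v\le1/(\kappa-\eta)$. Thus $t_u-t_v\ge\eta/\kappa^2$.

The projector $\mathbf P_0^\perp(\delta)$ corresponds to the $d$ smallest eigenvalues of $\mathbf J^{-1}$. If all of them are at most $(t_u+t_v)/2$, then
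$$\|\mathbf P_0^\perp(\delta)u\|\le\frac{2\|(\mathbf J^{-1}-t_u)u\|}{t_u-t_v}\le\frac{4\varepsilon\kappa^2}\eta.$$
Otherwise all the remaining eigenvalues exceed $(t_u+t_v)/2$, and the same bound holds for $\|v-\mathbf P_0^\perp(\delta)v\|$. In both cases $\Delta_N\ge1-4\varepsilon\kappa^2/\eta=1-o_P(1)$. □

**Remark 3.1.** Suppose that the noise is not white and $m\gg\ln N$. Then the theorem locates the transition only up to $o(mN)$. If all signal frequencies maximize $\operatorname{tr}F$, it does not determine the order of the critical value of $\mu_{\min}/\delta^2$.

Call $\tau_N$ a *threshold* if the following holds for every sequence of signals of rank $d$. The conclusion of assertion 1 is valid when $\liminf\mu_{\min}/(\delta^2\tau_N)>1$, and that of assertion 2 is valid when $\limsup\mu_{\min}/(\delta^2\tau_N)<1$. Put
$$\varkappa_1=\sup_{g\in\mathcal G}\|T_g\|,\qquad\varkappa_2=\sup_{g\in\mathcal G}\|T_g\|_{\mathrm F}.$$

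**Corollary 3.1.** *Let $L/N\to\alpha\in(0,1)$ and let the noise satisfy (2.3).*

*1. If $m=o(\ln N)$ and $f_{\max}=\max_\theta\|F(\theta)\|$ is bounded away from zero, then $\varkappa_1f_{\max}N\ln N$ is a threshold.*

*2. For standard noise and arbitrary $m$, a threshold is*
$$\tau_N=mN\sup_{g\in\mathcal G}\psi_{(\ln N)/m}(T_g).$$
*In particular, $\tau_N\sim\varkappa_2N\sqrt{2m\ln N}$ if $m/\ln N\to\infty$.*

*Proof.* 1. Here $\rho\sim\ell$. By (2.1) and (2.7), $\Lambda=\varkappa_1f_{\max}N\ell+o(N\ell)$ and $\mu_*=\mu_{\min}/\delta^2+o(N\ell)$.

2. We have $\overline{\mathbf G}=mK\mathbf I$ and $\psi_\ell(T_g\otimes\mathbf I_m)=m\psi_{\ell/m}(T_g)$. Hence $\mu_*-\Lambda=\mu_{\min}/\delta^2-\tau_N$. Both $\tau_N\asymp N\rho$ and the stated asymptotics follow from (2.1). □

We now compare the method with arbitrary estimators $\widehat{\mathbf P}$ of $\mathbf P_0^\perp$. Let $\mathcal S(\mathcal E)$ be the class of signals
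$$x_n=2N^{-1/2}\operatorname{Re}(ae^{\mathrm in\omega}),\qquad\omega\in[\pi/4,3\pi/4],\quad a\in\mathbb C^m,\quad\|a\|^2\ge\mathcal E.$$
Put $\mathcal E_*=\psi_\ell(\mathbf I_m)$ and $r_N=\mathcal E^{-1/2}+\sqrt m/\mathcal E$.

**Proposition 3.1.** *Let the noise be standard Gaussian, $\delta=1$ and $L/N\to\alpha\in(0,1)$. Let $m$ and $\mathcal E>0$ depend on $N$.*

*1. If $\liminf\mathcal E/\mathcal E_*>1/\alpha$, then $\Delta_N=O_P(r_N)=o_P(1)$ uniformly over $\mathcal S(\mathcal E)$.*

*2. If $\limsup\mathcal E/\mathcal E_*<1$, then $\inf_{\mathcal S(\mathcal E)}\mathbb P(\|\widehat{\mathbf P}-\mathbf P_0^\perp\|\le1/3)\to0$ for any estimators.*

*3. There is $c=c(\alpha)>0$ such that, if $\mathcal E\ge\sqrt m$ and $N$ is large, every estimator satisfies $\sup_{\mathcal S(\mathcal E)}\mathbb P(\|\widehat{\mathbf P}-\mathbf P_0^\perp\|\ge cr_N)\ge1/3$.*

*Proof.* 1. The matrix $\mathbf H$ is a sum of two conjugate rank one matrices with asymptotically orthogonal rows and columns. So $\mu_{\min}\sim\alpha(1-\alpha)N\|a\|^2$ uniformly. By (2.4) and subadditivity, $\tau_N\le(1-\alpha)N\mathcal E_*$. Corollary 3.1 therefore applies to every sequence of signals from the class.

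2. Take $a$ uniform on the sphere $\|a\|^2=\mathcal E$. Take $\omega=\theta_{k_0}$, with $k_0$ uniform among the admissible multiples of a large fixed integer. The number of candidates has order $N$, and their projectors are more than $2/3$ apart. An estimate with error at most $1/3$ thus identifies $k_0$.

The Fourier coefficients of the data are $Y_k=\xi_k+a1_{\{k=k_0\}}$ for $0\le k\le N/2$. The posterior probability of a candidate $k$ is proportional to the spherical mean of $e^{2\operatorname{Re}a^*Y_k}$, which increases with $\|Y_k\|$. So the best guess maximizes $\|Y_k\|$.

Since $\mathcal E_*\asymp\sigma$, we have $\|Y_{k_0}\|^2=m+\mathcal E+o_P(\mathcal E_*)$. By Lemma 2.2 with $t=\ell-\ln\ell$, with probability tending to one some other candidate has $\|Y_k\|^2\ge m+(1-o(1))\mathcal E_*$. The best guess is then wrong.

3. We use Le Cam's method with Gaussian amplitudes, in the spirit of the lower bounds in [8]. Let $\omega_0=\pi/2$ and $\omega_1=\pi/2+s/N$, where $s=c_1r_N\le2c_1$ and $c_1$ is small. Let $\mathbf Q_j$ project $\mathbb R^N$ onto the harmonics of frequency $\omega_j$. We have
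$$e^{\mathrm in\omega_1}=e^{\mathrm in\omega_0}\big(1+\mathrm isn/N+O(s^2)\big).$$
On a segment of length $L$ or $N$, the sequence $(n/N)e^{\mathrm in\omega_0}$ is at distance of order $\sqrt N$ from the span of $e^{\pm\mathrm in\omega_0}$. So both $\|\mathbf Q_0-\mathbf Q_1\|_{\mathrm F}$ and the distance between the two signal projectors have order $s$.

Under hypothesis $j$, draw the channels of the signal independently from $\mathcal N(0,\vartheta\mathbf Q_j)$, where $\vartheta=100\mathcal E/m$. Then $2\|a\|^2\sim\sum_n\|x_n\|^2=\vartheta\chi^2_{2m}$. Since $\mathbb P(\chi^2_{2m}\le2mz)\le ez$, the signal belongs to $\mathcal S(\mathcal E)$ with probability at least $0.95$.

The Kullback–Leibler divergence between the two laws of the data is
$$\frac{m\vartheta^2}{4(1+\vartheta)}\|\mathbf Q_0-\mathbf Q_1\|_{\mathrm F}^2\le Cs^2\min(\mathcal E,\mathcal E^2/m)\le Cc_1^2.$$
For small $c_1$, Pinsker's inequality shows that every test errs with probability at least $0.45$ under one of the hypotheses. Apply this to the test that chooses the signal projector nearest to $\widehat{\mathbf P}$, and subtract $0.05$. □

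Lastly we return to the setting of [1], where $m$ and $\delta$ are fixed. The signal is of one of three kinds:

(a) $x_n=\sum_jc_j\cos(2\pi\omega_jn)$ with distinct $\omega_j\in(0,1/2)$, in which case we put $p=0$;

(b) $x_n=\sum_{j=0}^pc_jn^j$ with $p\ge1$;

(c) $x_n=\sum_{j=1}^dc_ja_j^n$ with $a_1>\dots>a_d>1$.

The fixed vectors $c_j\in\mathbb R^m$ have nonzero coordinates; in (b) this is required only of $c_p$. In *harmonic noise*, each channel is a finite sum of harmonics with frequencies in $(0,1/2)$. In *linear noise*, each channel is a fixed linear process with absolutely summable coefficients and centered i.i.d. innovations having a finite third moment. As in [1], the dependence between channels is now arbitrary.

**Proposition 3.2.** *Let $m$ and $\delta$ be fixed and $L/N\to\alpha\in(0,1)$.*

*1. For signals (a), (b) and linear noise, $\Delta_N=O(\sqrt{\ln\ln N}\,N^{-p-1/2})$ almost surely.*

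*2. For signals (b) and harmonic noise, $\Delta_N=O(N^{-p-1})$.*

*3. For signals (c) and either noise, $\Delta_N=O(\sqrt N\,a_d^{-N})$ almost surely.*

*Proof.* By [1, Lemma 2.3 and Remark 2.2], $\mu_{\min}\asymp N^{2p+2}$ in cases (a), (b), and $\mu_{\min}\asymp a_d^{2N}$ in case (c). For harmonic noise $\|\mathbf E\|=O(N)$. For linear noise $\|\mathbf E\|^2=O(N\ln N)$ almost surely, by [19] applied to each channel.

So in all three assertions $|\delta|\|\mathbf E\|\le\sqrt{\mu_{\min}}/4$ for large $N$. Since $\|\mathbf H(\delta)^{\mathrm T}\mathbf Uy\|\ge\|\Sigma y\|-|\delta|\|\mathbf E\|\|y\|$, Lemma 2.1 applies with $c=\delta^2\|\mathbf E\|^2$ and $c_0=1/2$. It gives
$$\Delta_N\le C\big(\|\mathbf E\mathbf V\|+\|\mathbf E^{\mathrm T}\mathbf U\|\big)\big/\sqrt{\mu_{\min}}.\tag{3.3}$$

In cases (a), (b), consider the vectors $N^{-1/2}((n/N)^lz^n)_n$ with $l\le p$, where $z=e^{\pm2\pi\mathrm i\omega_j}$ or $z=1$ respectively. Their Gram matrices have invertible limits. Hence the columns of $\mathbf U$, and the $m$ blocks of each column of $\mathbf V$, are combinations of them with bounded coefficients. Summation by parts bounds both norms in (3.3) by
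$$C\max_z\max_{n\le N}\Big\|\sum_{t<n}e_tz^t\Big\|.$$
For harmonic noise and $z=1$ this is $O(1)$, which proves assertion 2.

For centered i.i.d. variables with a finite third moment, $\sup_{n\ge3}|\sum_{t<n}\epsilon_t|/\sqrt{n\ln\ln n}$ is integrable [20]. By symmetrization and the contraction principle, the same holds with $\epsilon_tz^t$ in place of $\epsilon_t$. Summing over the filter coefficients extends this to $e_tz^t$. This proves assertion 1.

In case (c), the same columns and blocks are bounded combinations of the vectors $(a_j^{n-L})_{n<L}$ or $(a_j^{n-K})_{n<K}$. So their $\ell^1$ norms are bounded. By Young's inequality, both norms in (3.3) are at most $C(\sum_{n<N}\|e_n\|^2)^{1/2}$. This is $O(\sqrt N)$, by the ergodic theorem in the random case. □

**Remark 3.2.** For proportional windows, [1] has $\ln N$ in place of $\ln\ln N$ in assertion 1, and $N^{-p}$ in assertion 2. For assertion 3 it requires $a_1<a_d^2$ and gives $N(a_1/a_d^2)^N$, with an extra factor $\sqrt{\ln N}$ for linear noise. Its sixth bound, for signals (a) in harmonic noise, is not improved here.
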